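# Optimal Randomized Response for Binary Response Models: A Proof by One Substitution

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2025) determined the randomized response (RR) mechanisms that maximize the trace of the Fisher information of a binary response model under $\varepsilon$- and $(\varepsilon,\delta)$-label differential privacy (LabelDP). We give a short, self-contained proof of their result. After the two error probabilities are divided by $p_{00}+p_{11}-1$, the objective is a weighted sum of translates of $1/(xy)$, and privacy is a single inequality. The pure case can then be read off. In the approximate case, the inequality says that the coefficients in an explicit two-term identity sum to at least one, which settles the problem. The proof needs no derivative of the objective and no enumeration of extreme points. It also excludes all other maximizers and applies to the determinant of the information matrix.

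## 1. Introduction

**Motivation.** An RR mechanism (Warner, 1965) reports a sensitive binary label correctly with probability $p_{00}$ or $p_{11}$, according to the value of the label. The main result of Zhang et al. (2025, Theorems 4.5 and 4.7) says how to choose these probabilities in a regression. Under $\varepsilon$-LabelDP a symmetric mechanism is optimal. Under $(\varepsilon,\delta)$-LabelDP one of three explicit mechanisms is optimal, whatever the link and the covariates. We show that both statements become evident in suitable coordinates.

**Literature review.** Three kinds of argument bear on this result.

*Differentiation along the boundary.* Holohan et al. (2017) found the same three mechanisms for estimating a single proportion. They reach the boundary of the feasible region through partial derivatives, parametrize its edges, and differentiate along them. Zhang et al. (2025) carry out this plan with covariates, computing first and second derivatives in each coordinate and along an edge. Zhao et al. (2026) prove coordinatewise monotonicity in a model with measurement error, and optimize over symmetric mechanisms under Rényi privacy.

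*Extreme points and data processing.* Kairouz et al. (2016) maximize convex utilities over private channels. Their data-processing argument for binary inputs settles the case $\delta=0$, but for $\delta>0$ their dominating mechanism has four outputs and is not available here. Yoshida et al. (2018) maximize Fisher information at $\varepsilon=0$ through extreme points and the convexity of $x^2/y$. Nam et al. (2023, Proposition 4) list the extreme $(\varepsilon,\delta)$-private channels with two outputs. Combining these last two ingredients gives the shortest earlier route to the theorem that we know. Remark 4.5 compares it with ours.

*Parametrizations of RR designs.* Leysieffer and Warner (1976) describe a design by its two likelihood ratios, and show that the variance of the estimated proportion decreases in both. Our coordinates $(u,v)$ write those ratios as $1+1/u$ and $1+1/v$, so our pure case is essentially their argument applied to each observation. The coordinates are also the odds in the classical forced-response design (Boruch, 1971; Blair et al., 2015).

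**Our goals and contributions.** We reprove the optimality theorems of Zhang et al. (2025) at full strength. Their separate statements on likelihood asymptotics are not our subject.

- We observe that in the coordinates $(u,v)$ every information weight is both decreasing and strictly log-convex, and that approximate privacy reduces to the two-term identity (7). We have not found this argument in earlier work.
- The same argument shows that no other mechanism is optimal, and that the three candidates also solve the $D$-optimal problem, which Zhang et al. set aside as computationally harder.

**Paper organization.** Section 2 recalls LabelDP and RR mechanisms. Section 3 states the design problem and the substitution. Section 4 gives the results, and Section 5 concludes. Complete proofs are in the appendix.

## 2. Preliminaries

**LabelDP.** Throughout, $\varepsilon>0$ and $0\le\delta<1$.

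**Definition 2.1** (LabelDP; Ghazi et al., 2021). A randomized algorithm $\mathcal A$ is $(\varepsilon,\delta)$-LabelDP if
$$\mathbb P(\mathcal A(\mathcal D)\in\mathcal C)\le e^\varepsilon\,\mathbb P(\mathcal A(\mathcal D')\in\mathcal C)+\delta$$
for all events $\mathcal C$ and all datasets $\mathcal D,\mathcal D'$ that agree except for one label. The case $\delta=0$ is called $\varepsilon$-LabelDP.

**RR mechanism.** Each true label $Y_i^*\in\{0,1\}$ is independently replaced by a report $Y_i\in\{0,1\}$.

**Definition 2.2** (Design matrix). With $p_{kj}=\mathbb P(Y_i=j\mid Y_i^*=k)$, the design matrix of the mechanism is
$$P=\begin{pmatrix}p_{00}&1-p_{00}\\ 1-p_{11}&p_{11}\end{pmatrix}.$$

As in Zhang et al. (2025), the parameters range over
$$\mathcal T=\{(p_{00},p_{11}):\ p_{00}\le1,\ p_{11}\le 1,\ p_{00}+p_{11}>1\}.$$
We write $c=p_{00}+p_{11}-1>0$.

## 3. Methodology

### 3.1. RR binary response models

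Fix covariates $\boldsymbol X_1,\dots,\boldsymbol X_n\in\mathbb R^d$, a parameter $\boldsymbol\beta\in\mathbb R^d$, and a differentiable link $G:\mathbb R\to(0,1)$. The true label $Y_i^*$ and the report $Y_i$ equal $1$ with respective probabilities
$$g_i=G(\boldsymbol\beta^\top\boldsymbol X_i),\qquad p_i=1-p_{00}+cg_i.$$
Put $\boldsymbol z_i=n^{-1/2}G'(\boldsymbol\beta^\top\boldsymbol X_i)\boldsymbol X_i$. The Fisher information matrix and its trace are
$$\mathbb I(\boldsymbol\beta;p_{00},p_{11})=\sum_{i=1}^n\frac{c^2}{p_i(1-p_i)}\,\boldsymbol z_i\boldsymbol z_i^\top,\qquad \mathcal M(\boldsymbol\beta;p_{00},p_{11})=\operatorname{tr}\mathbb I(\boldsymbol\beta;p_{00},p_{11}).\tag{1}$$
Allowing $G$ to reach $0$ or $1$ changes nothing: $G'$ vanishes at such points, and those observations are omitted from (1).

### 3.2. Optimal LabelDP mechanism

**Definition 3.1** (Feasible region; Holohan et al., 2017). The $(\varepsilon,\delta)$-LabelDP feasible region is
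$$\mathcal R_\delta=\{(p_{00},p_{11})\in\mathcal T:\ p_{11}\le e^\varepsilon(1-p_{00})+\delta,\ \ p_{00}\le e^\varepsilon(1-p_{11})+\delta\}.$$

Zhang et al. call this region $\mathcal R$ when $\delta=0$ and $\mathcal R'$ when $\delta>0$. The problem is to maximize $\mathcal M$ over it. We substitute
$$u=\frac{1-p_{00}}{c},\qquad v=\frac{1-p_{11}}{c}.\tag{2}$$
In words, the mechanism tells the truth, forces the report $1$, or forces the report $0$, with probabilities in the ratio $1:u:v$.

## 4. Theoretical results

**Assumption 4.1.** Some $\boldsymbol z_i$ is nonzero.

This assumption matters only for uniqueness. If it fails, then $\mathcal M\equiv0$ and every feasible mechanism is optimal. The following lemma rewrites the problem in the new coordinates.

**Lemma 4.2.** *The substitution (2) is a bijection from $\mathcal T$ onto $[0,\infty)^2$, with inverse*
$$p_{00}=\frac{1+v}{1+u+v},\qquad p_{11}=\frac{1+u}{1+u+v}.\tag{3}$$
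*A mechanism belongs to $\mathcal R_\delta$ if and only if*
$$(e^\varepsilon-1)\min(u,v)+\delta(u+v)\ge1-\delta.\tag{4}$$
*Its information matrix is*
$$\mathbb I=\sum_{i=1}^n\phi_i(u,v)\,\boldsymbol z_i\boldsymbol z_i^\top,\qquad \phi_i(u,v)=\frac1{(g_i+u)(1-g_i+v)}.\tag{5}$$
*Under Assumption 4.1, the trace $F(u,v)=\sum_i\|\boldsymbol z_i\|^2\phi_i(u,v)$ is strictly convex, and strictly decreasing in each variable.*

### 4.1. Optimal mechanism for $\varepsilon$-LabelDP

For $\delta=0$, condition (4) describes a quadrant, and every $\phi_i$ is largest at its corner.

**Theorem 4.3** ($\varepsilon$-LabelDP; Zhang et al., 2025, Theorem 4.5). *Under Assumption 4.1, $\mathcal M$ has exactly one maximizer on $\mathcal R_0$, and its design matrix is*
$$P_\varepsilon=\frac1{e^\varepsilon+1}\begin{pmatrix}e^\varepsilon&1\\1&e^\varepsilon\end{pmatrix}.$$

### 4.2. Optimal mechanism for $(\varepsilon,\delta)$-LabelDP

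For $\delta>0$, equality holds in (4) at the three points $(a,a)$, $(0,b)$ and $(b,0)$, where
$$a=\frac{1-\delta}{e^\varepsilon-1+2\delta},\qquad b=\frac{1-\delta}{\delta}.\tag{6}$$
These points are the three candidates.

**Theorem 4.4** ($(\varepsilon,\delta)$-LabelDP; Zhang et al., 2025, Theorem 4.7). *Let Assumption 4.1 hold, let $0<\delta<1$, and put $q=(e^\varepsilon+\delta)/(e^\varepsilon+1)$. Then*
$$\max_{\mathcal R_\delta}\mathcal M=\max\{\mathcal M(\boldsymbol\beta;q,q),\ \mathcal M(\boldsymbol\beta;1,\delta),\ \mathcal M(\boldsymbol\beta;\delta,1)\}.$$
*With ties allowed, the optimal design matrices are exactly the following:*

(i) $\begin{pmatrix}q&1-q\\1-q&q\end{pmatrix}$, *when the first of the three values is largest;*

(ii) $\begin{pmatrix}1&0\\1-\delta&\delta\end{pmatrix}$, *when the second is largest;*

(iii) $\begin{pmatrix}\delta&1-\delta\\0&1\end{pmatrix}$, *when the third is largest.*

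*Remark* 4.5. The extreme-point route of Section 1 is already much shorter than the published proof. It splits each weight as $c^2/p_i+c^2/(1-p_i)$ and invokes the joint convexity of $x^2/y$. It then closes $\mathcal R_\delta$ and extends the objective to the corners $(1,0)$ and $(0,1)$, where (1) reads $0/0$. Next it determines all five vertices of the resulting polygon, applies the maximum principle, and discards two vertices. Excluding other maximizers takes a further equality analysis, since $x^2/y$ is not strictly convex.

The substitution removes the closure, the extension and the two spurious vertices, because it sends the uninformative edge $c=0$ to infinity. The identity (7) replaces the vertex enumeration, and strict convexity comes directly from that of $-\log$. The pure case uses no convexity at all.

*Remark* 4.6. All three cases occur. If every $g_i$ equals $g$, the denominator in (5) exceeds $g(1-g)$ by $a(1+a)$, $gb$ and $(1-g)b$ at the three candidates. The smallest excess wins, which recovers Theorem 3 of Holohan et al. (2017). For $e^\varepsilon=2$ and $\delta=1/4$ the excesses are $3/4$, $3g$ and $3(1-g)$, so cases (i), (ii) and (iii) occur for $1/4\le g\le3/4$, $g\le1/4$ and $g\ge3/4$, respectively. For $\delta>0$, the list of candidates is therefore independent of $\boldsymbol\beta$, but the winner need not be.

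Because the weights $\phi_i$ are log-convex, their products are convex too. The proof therefore extends to the determinant.

**Corollary 4.7** ($D$-optimality). *If $\boldsymbol z_1,\dots,\boldsymbol z_n$ span $\mathbb R^d$, then Theorems 4.3 and 4.4 hold with $\det\mathbb I$ in place of $\mathcal M$.*

## 5. Conclusion

In forced-response odds, the trace of the Fisher information is decreasing and convex. For $\delta>0$, every private mechanism scales down onto one of two segments, whose endpoints are the three mechanisms of the theorem. For $\delta=0$, monotonicity alone suffices. Like the theorem it proves, the argument concerns a single mechanism with two outputs applied to all observations. We make no claim about larger output alphabets or multiclass labels.

## Appendix

**Proof of Lemma 4.2.** From (2),
$$1=c(1+u+v),\qquad p_{00}=c(1+v),\qquad p_{11}=c(1+u).$$
This gives (3). Conversely, (3) sends any $u,v\ge0$ to a point of $\mathcal T$ satisfying (2).

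Divided by $c$, the constraint $p_{11}\le e^\varepsilon(1-p_{00})+\delta$ becomes $1+u\le e^\varepsilon u+\delta(1+u+v)$, that is,
$$(e^\varepsilon-1)u+\delta(u+v)\ge1-\delta.$$
The other constraint exchanges $u$ and $v$. Together they are (4).

Since $p_i=c(g_i+u)$ and $1-p_i=c(1-g_i+v)$, the factor $c^2$ cancels in (1), giving (5). Finally,
$$\log\phi_i=-\log(g_i+u)-\log(1-g_i+v)$$
is strictly convex, and strictly decreasing in each variable. Both properties survive exponentiation and nonzero nonnegative linear combinations, so they hold for $F$. $\square$

**Proof of Theorem 4.3.** For $\delta=0$, condition (4) reads $u,v\ge1/(e^\varepsilon-1)$. As $F$ is strictly decreasing in each variable, its only maximizer is $u=v=1/(e^\varepsilon-1)$. By (3), this is $p_{00}=p_{11}=e^\varepsilon/(e^\varepsilon+1)$. $\square$

**Proof of Theorem 4.4.** The points $(a,a)$, $(0,b)$, $(b,0)$ satisfy (4), and (3) sends them to $(q,q)$, $(1,\delta)$, $(\delta,1)$. Take any feasible $(u,v)$ with $u\le v$, and write
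$$(u,v)=\frac ua\,(a,a)+\frac{v-u}{b}\,(0,b).\tag{7}$$
The two coefficients are nonnegative. By (6) and (4), their sum is
$$s=\frac{(e^\varepsilon-1)u+\delta(u+v)}{1-\delta}\ge1.$$
So $(u/s,v/s)$ lies on the segment from $(a,a)$ to $(0,b)$. Monotonicity and then convexity give
$$F(u,v)\le F(u/s,v/s)\le\max\{F(a,a),F(0,b)\}.$$
Both properties are strict and $(u,v)\ne(0,0)$, so equality throughout forces $s=1$ and makes $(u,v)$ an endpoint of the segment. For $u\ge v$, exchange the roles of the coordinates and use $(b,0)$ in place of $(0,b)$. $\square$

**Proof of Corollary 4.7.** For $S\subseteq\{1,\dots,n\}$ with $|S|=d$, let $Z_S$ be the matrix with columns $\boldsymbol z_i$, $i\in S$. The Cauchy–Binet formula applied to (5) gives
$$\det\mathbb I=\sum_{|S|=d}(\det Z_S)^2\exp\Big(\sum_{i\in S}\log\phi_i(u,v)\Big).$$
Some coefficient is positive because the $\boldsymbol z_i$ span $\mathbb R^d$. As in Lemma 4.2, $\det\mathbb I$ is therefore strictly convex in $(u,v)$ and strictly decreasing in each variable. These are the only properties of $F$ used in the two preceding proofs. $\square$
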